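# The Price of Precision in Learning to Commit

Claude

*Autonomous unpublished manuscript*

## 1 Learning to commit as a search problem

We begin with a small inspection game. An inspector (she) commits to a distribution over three actions, and a firm (he) best responds.

| | comply | cheat at site 1 | cheat at site 2 |
|---|---|---|---|
| visit site 1 | $(1/2,1/2)$ | $(0,0)$ | $(0,b_2)$ |
| visit site 2 | $(1/2,1/2)$ | $(0,b_1)$ | $(0,0)$ |
| stay home | $(1,1/2)$ | $(0,b_1)$ | $(0,b_2)$ |

Table 1: payoffs of the inspector (rows) and the firm (columns), with $b_1,b_2\in(1/2,1)$.

Her best commitment visits site $i$ with probability $1-1/(2b_i)$. If she does not know $b_1,b_2$, she can run two binary searches, at a cost of two queries per bit of precision. We will see that asymptotically $2/\log_2 3\approx1.26$ queries per bit are enough. The general question is, *how many best-response queries does one bit of precision cost?*

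We use the notation of [MPG]. The leader and the follower have payoff matrices $A,B\in[0,1]^{m\times n}$. Let $\mathcal P_j(B)$ be the set of leader strategies to which action $j$ is a best response. Ties are broken in the leader's favor and then by index. The leader's resulting payoff is $U(x)$, and $x$ is *$\epsilon$-optimal* if $U(x)\ge\max U-\epsilon$.

The *margin* of $j$ at $x$ is $\min_{j'\ne j}xB(e_j-e_{j'})$. The *inducibility gap* $\Delta^B$ is the largest number such that every action has at least that margin somewhere [MPG, GHWX23]. Learning goes as follows.

1. The learner is given $A$, an accuracy $\epsilon$, and a number $\Delta>0$ with $\Delta^B\ge\Delta$.
2. In each round she queries a mixed strategy, with arbitrary real entries, and observes the response.
3. She stops and outputs a strategy.

Learners are measurable and may randomize. We count queries and make no claim about running time. Logarithms are in base 2.

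[LCM09] and [PSTZ19] learn an exactly optimal commitment for $L$-bit payoffs, and the precision term in their bounds is $O(m^2nL)$. [BBC+25] removes their assumptions, at the cost of a larger polynomial. [MPG] gives $m-1$ binary searches for a follower with two actions. It also suggests an $O(m^2nL)$ ellipsoid method once a point of every region is known. The exponential lower bound of [PSTZ19] and the $\Omega(mn)$ bound of [HLP+26] for certifying a commitment concern the number of actions rather than the precision. [Vem26] proves a nearly quadratic lower bound in the dimension for optimization with a membership oracle, over general convex bodies.

We determine the price of precision in two senses. Put
$$p_k=\frac{k-1}{\log k}\quad(k\ge2),\qquad p_1=0 .$$

* **Almost every game** (Theorem 2). For almost every fixed game with $\Delta^B\ge\Delta$, the price as $\epsilon\to0$ is exactly $p_k$ queries per bit. Here $k\le\min(m,n)$ is the support size of the optimal commitment. There is no other dependence on $m$ or $n$, and for $k\ge3$ the price is below the number $k-1$ of probabilities being learned.
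* **The worst game** (Theorems 3 and 4). Let $m,n\ge3$, and let $\epsilon$ be below a fixed inverse polynomial in $mn$. Suppose the learner is given, for every action, a strategy inducing it with margin $\Omega(n^{-3})$. The price is then $\Theta(mn)$ queries per bit.

To our knowledge, neither the exact constant nor a lower bound of this order with all regions located in advance was known.

We use three standard facts about a convex body $K\subset\mathbb R^r$ with centroid $g$.

* **(F1)** $K-K\subseteq(r+1)(K-g)$. So if a linear function has a range of length $w$ on $K$, its value at $g$ is at least $w/(r+1)$ away from both extremes.
* **(F2)** The part of $K$ where this function lies in an interval of length $\omega w$ has at most a fraction $r\omega$ of the volume.
* **(F3)** A halfspace containing $g$ has at least a fraction $1/e$ of the volume [Grü60].

## 2 A simpler case: Locating a point where $k$ actions tie

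Fix $k\ge2$. A hidden point $\theta$ is uniform in $[0,1]^{k-1}$. A query is a point $y\in\mathbb R^{k-1}$. With $\theta_k=y_k=0$, the answer is $\arg\max_{i\in[k]}(\theta_i-y_i)$. In this section, constants depend only on $k$.

We make the $k$ answers equally likely, as in posterior matching [Hor63, SF11]. This divides the volume of the consistent set by $k$ in each round. The difficulty is to show that the set does not become long and thin.

**Theorem 1.** *There is a deterministic strategy, with queries in $[0,1]^{k-1}$, with the following property. With probability $1-o(1)$ as $t\to\infty$, the points consistent with its first $t$ answers form a set of $\ell_\infty$-diameter at most $2^{-t/p_k+t^{2/3}}$.*

*Proof.* The consistent set $P$ is defined by inequalities $\theta_i-\theta_j\le c_{ij}$, and $\theta$ is conditionally uniform in it. Query a minimizer of
$$y\mapsto \mathbb E_{\theta\sim P}\max_i(\theta_i-y_i)+\tfrac1k\textstyle\sum_iy_i .$$
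This function is convex, differentiable and coercive. Its gradient vanishes exactly when each answer has probability $1/k$ (compare [AHA98]). Since the answers $i$ and $k$ are both possible, $y_i\in[0,1]$.

Let $w_{ij}$ be the length of the range of $\theta_i-\theta_j$ on $P$. These widths form a metric on $[k]$. Write the edge lengths of a minimum spanning tree as $2^{-\ell_1}\ge\dots\ge2^{-\ell_{k-1}}$, and let $\bar\ell$ be the mean of the $\ell_i$.

By (F2), one query divides each width by a number in $[1,k^2]$. The sorted edge lengths of a minimum spanning tree are monotone in the metric, so each $\ell_i$ changes by $O(1)$. By Claim 1 below, after $t$ queries
$$\bar\ell=t/p_k+O(1).\tag{1}$$

Consider $\Psi=\sum_i(\ell_i-\bar\ell)^2$ over a block of $b$ queries, with $b$ and $\Gamma$ from Claim 2 below. Let $d_i$ be the change in $\ell_i-\bar\ell$. Since $\sum_i d_i=0$, summation by parts shows that $\Psi$ changes by
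$$-2\sum_{r=1}^{k-2}(\ell_{r+1}-\ell_r)(d_1+\dots+d_r)+\sum_id_i^2 .$$
By Claim 2, each term with $\ell_{r+1}-\ell_r\ge\Gamma$ contributes at most $0$ in conditional expectation. All other terms are $O(1)$.

Hence $\mathbb E\Psi=O(t)$ after $t$ queries, and $\Psi\le t^{1.2}$ with probability $1-o(1)$. In that event $\ell_1\ge t/p_k-O(t^{0.6})$ by (1). Every width is at most $k2^{-\ell_1}$, and the theorem follows.

**Claim 1.** *The volume of a full-dimensional polytope defined by inequalities $\theta_i-\theta_j\le c_{ij}$ is within constant factors of the product of the edge lengths of its minimum spanning tree.*

*Proof.* The differences along the tree edges $e$ are volume-preserving coordinates. In these coordinates the polytope lies in a box with sides $w_e$.

By (F1), the centroid has slack at least $w_{ij}/k$ in the inequality for $(i,j)$. Every edge on the tree path from $i$ to $j$ has length at most $w_{ij}$. So the polytope contains the box around its centroid with half-sides $w_e/k^2$. □

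**Claim 2.** *There are constants $b,\Gamma$ such that, whenever $\ell_{r+1}-\ell_r\ge\Gamma$, the next $b$ queries give $\mathbb E[d_1+\dots+d_r]\ge0$.*

*Proof.* Delete the $r$ longest tree edges. This leaves $r+1$ clusters, of sizes $c_1,\dots,c_{r+1}$. Throughout the block, widths within a cluster are at most $\delta=k2^{-\ell_{r+1}}$. Widths between clusters are at least $k^{-2b}2^{-\ell_r}\ge\delta/\nu$, where $\nu=k^{2b+1}2^{-\Gamma}$. We choose $\Gamma$ after $b$, so $\nu$ is as small as we wish.

Pick one representative in each cluster. Project $P$ onto the differences between representatives, and let $V(P)$ be the $r$-dimensional volume of the projection. By Fourier–Motzkin elimination, the projection is again defined by difference inequalities. A width between two clusters is within $2\delta$ of the width between their representatives. So Claim 1 gives, throughout the block,
$$-\log V(P)=\ell_1+\dots+\ell_r+O(1),\tag{2}$$
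with a constant independent of $b$.

Let one query split $P$ into $P_1,\dots,P_k$. Shrink each $P_i$ about its centroid by the factor $1-3k\nu$. By (F1), for $j$ in another cluster, the shrunken $P_i$ satisfies $\theta_i-\theta_j\ge y_i-y_j+3\delta$. Two points of $P$ with the same projection differ by at most $2\delta$ in $\theta_i-\theta_j$. Thus shrunken pieces from different clusters have disjoint projections.

Let $q_a$ be the largest value of $V(P_i)/V(P)$ in cluster $a$. We have shown $\sum_aq_a\le1+O(\nu)$. By Gibbs' inequality, the expected increase of $-\log V$ is at least
$$\sum_a\frac{c_a}k\log\frac1{q_a}\ \ge\ \log k-\frac1k\sum_ac_a\log c_a-O(\nu).$$

Strict convexity of $c\log c$ gives $c\log c\le(c-1)k/p_k$ for $1\le c\le k$, strictly if $1<c<k$. Some cluster has such a size, because $1\le r\le k-2$. Also $\sum_a(c_a-1)=k-1-r$. So the expected increase is at least $r/p_k+\beta-O(\nu)$ for a constant $\beta>0$.

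By (1) and (2), $\mathbb E[d_1+\dots+d_r]\ge b(\beta-O(\nu))-O(1)$. Choose $b$ large, and then $\Gamma$. □

This completes the proof of Theorem 1. □

## 3 Learning to commit against a best-responding follower

### 3.1 The typical setting: almost every game

Call a game *regular* if the following hold.

* A unique pair $(x^*,j^*)$ maximizes $xAe_j$ subject to $x\in\mathcal P_j(B)$.
* The support $I$ of $x^*$ and the set $J$ of best responses to $x^*$ have the same size $k$.
* The map $v\mapsto\big(vB(e_j-e_{j^*})\big)_{j\in J\setminus\{j^*\}}$, defined on vectors supported on $I$ with sum zero, is invertible.

For $k\ge2$, let $G_B$ be this map scaled to have norm one.

**Theorem 2.** *Fix $m,n$ and $\Delta>0$. Lebesgue-almost every game is regular, and the following hold.*

*(a) There is a randomized learner that returns an $\epsilon$-optimal strategy with probability one on every game with $\Delta^B\ge\Delta$. On each such game that is regular, its expected number of queries is at most $(p_k+o(1))\log(1/\epsilon)$ as $\epsilon\to0$.*

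*(b) Fix any learner. For almost every game with $\Delta^B\ge\Delta$ and every $p<p_k$, the probability that it returns a $2^{-L}$-optimal strategy within $pL$ queries tends to $0$ as the integer $L\to\infty$.*

The $o(1)$ term depends on the game. Section 3.2 shows that this cannot be avoided in general.

*Proof.* The first assertion is part of Claim 3 below.

**Part (a).** Put $g=\lceil(\log1/\epsilon)^{1/(2m)}\rceil$, and query all strategies whose entries are multiples of $1/g$. This takes $o(\log1/\epsilon)$ queries. Let $K_g$ be the set of $C\in[0,1]^{m\times n}$ with $\Delta^C\ge\Delta$ under which every observed answer is a best response. The learner knows $K_g$, and $B\in K_g$. She checks three conditions.

(i) All games $(A,C)$ with $C\in K_g$ are regular, with the same $I,J,j^*$.

If (i) holds with $k=1$, she outputs the pure strategy in $I$. For $k\ge2$ she fixes $\hat C\in K_g$ and uses the coordinates
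$$x(y)=x^*(\hat C)-G_{\hat C}^{-1}y .$$
Define $\theta_C$ by $x(\theta_C)=x^*(C)$. Let $\eta$ be the supremum, over $C\in K_g$, of the three numbers $1/g$, $\|\theta_C\|_\infty$ and $\|G_CG_{\hat C}^{-1}-\mathrm{Id}\|_{\infty\to\infty}$.

(ii) $\eta\le\eta_k$, where $\eta_k\le1/5$ is a small constant chosen below.

(iii) Whenever $\|y\|_\infty\le6\eta$, the point $x(y)$ is a strategy, and its best responses under every $C\in K_g$ lie in $J$.

If a check fails, she refines the grid until one strategy is $\epsilon$-optimal for every consistent matrix. This terminates by Claim 4 below.

Suppose the checks pass, and write $\theta=\theta_B$. At $x(y)$, the vector of the follower's gains from playing $j\in J\setminus\{j^*\}$ instead of $j^*$ is a positive multiple of
$$\theta-y+e,\qquad\|e\|_\infty\le\eta\|\theta-y\|_\infty.\tag{3}$$
This is the problem of Section 2 with a small relative error, where $j^*$ plays the role of index $k$. She runs the following algorithm.

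> **Algorithm 1** Refining the commitment
>
> **Initialization:** $y_0=0$, $\rho=\eta$, $t=\lfloor\frac12\log_k(1/\eta)\rfloor$.
>
> **while** $3\rho\|G_{\hat C}^{-1}\|_{\infty\to1}>\epsilon$ **do**
> 1. Draw $\xi$ uniformly from $[-\rho,\rho]^{k-1}$. Run $t$ steps of Theorem 1, rescaled to the cube $y_0+\xi+[-2\rho,2\rho]^{k-1}$.
> 2. Take a point $y'$ of the final set, and put $\rho'=4\rho\,2^{-t/p_k+t^{2/3}}$.
> 3. Query $y'+2\rho'\mathbf 1$, expecting $j^*$. For each other $j\in J$, query $y'+2\rho'\mathbf 1-4\rho'e_j$, expecting $j$.
> 4. If all $k$ answers are as expected, set $y_0\leftarrow y'$ and $\rho\leftarrow3\rho'$.
>
> **Output:** $x(y_0+2\rho\mathbf 1)$.

Take $\eta_k$ so small that $3\rho'\le\rho/2$. We show that $\|\theta-y_0\|_\infty\le\rho$ throughout. This invariant keeps all queries in the range covered by (iii).

Suppose Step 3 passes, and put $D=\|\theta-y'\|_\infty$. By (3), $D\le2\rho'+\eta(D+2\rho')$, so $D\le3\rho'$. This proves the invariant. By (3) again, the output induces $j^*$. It is within $\epsilon$ of $x^*$ in $\ell_1$, so it is $\epsilon$-optimal.

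For the cost, condition on the past and rescale the cube of Step 1 to the unit cube. The position of $\theta$ in it has density at most $2^{k-1}$. By (3), the answers agree with those of Section 2 unless two of the numbers $\theta_i-y_i$ are within $2\eta$ of each other at some node of the search tree. There are at most $k^t$ query nodes, so this has probability $O_k(\sqrt\eta)$.

By Theorem 1, therefore, $\|\theta-y'\|_\infty\le\rho'$ with probability tending to $1$ as $\eta\to0$. In that event Step 3 passes, by (3). Take $\eta_k$ so small that this probability is at least $1/2$. Then the loop terminates almost surely.

On a regular game, Claim 4 shows that the checks pass for small $\epsilon$, that $\eta\to0$, and that $G_{\hat C}^{-1}$ stays bounded. So $t\to\infty$, while $t\le\log g=o(\log1/\epsilon)$. An iteration costs $t+k$ queries. With probability $1-o(1)$ it increases $\log(1/\rho)$ by $(1-o(1))t/p_k$. This proves (a).

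**Part (b).** We may assume $k\ge2$. Fix $A$ and a neighborhood $\mathcal N$ of a regular matrix, as in Claim 3. Divide $\mathcal N$ into parallel slices $\{B_w:w\in\mathbb R^{k-1}\}$, where $B_w$ is obtained from a fixed $B$ by adding $w_j$ to every entry of column $j$, for $j\in J\setminus\{j^*\}$.

On one slice, a query has at most $k$ possible answers: the $k-1$ shifted actions, and the follower's choice among the unshifted ones. With her randomness fixed, the learner therefore has at most $k^{pL}$ possible outputs within $pL$ queries.

If an output $x$ is $2^{-L}$-optimal for $B_w$, then $\|x-x^*(B_w)\|_1=O(2^{-L})$ by Claim 3. Hence $w_j=-xB(e_j-e_{j^*})+O(2^{-L})$. So the successful $w$ have measure $O(k^{pL}2^{-(k-1)L})$, which is summable in $L$ when $p<p_k$.

Integrate over the slices and the randomness. For almost every $B\in\mathcal N$ with $\Delta^B\ge\Delta$, the success probabilities are summable in $L$, so they tend to $0$. Countably many neighborhoods and rational values of $p$ cover all cases.

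**Claim 3.** *Almost every game is regular. If $(A,B)$ is regular, then so is $(A,C)$ for all $C$ in a neighborhood of $B$, with the same $I,J,j^*$ and with $x^*(C)$ continuous in $C$. Uniformly on this neighborhood, $\epsilon$-optimal strategies are within $O(\epsilon)$ of $x^*(C)$.*

*Proof.* A vertex of a region with support $I$ has at least $|I|$ best responses. If it has more, then an $|I|\times|I|$ matrix of column differences of $B$ is singular. This happens only for a null set of $B$. If it has exactly $|I|$, the required invertibility follows from its being a vertex. Given $B$, almost every $A$ gives distinct values to the finitely many pairs (vertex of $\mathcal P_j$, $j$). This proves the first assertion.

In a regular game, exactly $m-1$ inequalities of $\mathcal P_{j^*}$ are tight at $x^*$. Their slacks are affine coordinates on $\{\sum_i x_i=1\}$. The loss $(x^*-x)Ae_{j^*}$ is a linear combination of these slacks, and its coefficients are positive by uniqueness.

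Invertibility, these positive coefficients, and the positive slacks of the other inequalities all persist under small changes of $B$. The best value available from an action $j\ne j^*$ is upper semicontinuous in $B$, so it stays bounded away from the optimum. The remaining assertions follow. □

**Claim 4.** *If $\Delta^B\ge\Delta$, the grid refinement terminates. If the game is also regular, then as $g\to\infty$ the checks eventually pass. For $k\ge2$, moreover, $\eta\to0$ and $G_{\hat C}\to G_B$.*

*Proof.* Let $C$ be a limit point of matrices $C_g\in K_g$. Then $\Delta^C\ge\Delta$.

Mixing with a point of positive margin shows that the points where $j$ is the unique best response under $B$ are dense in $\mathcal P_j(B)$. They form a relatively open set. So every point of $\mathcal P_j(B)$ is a limit of grid points with answer $j$, and $\mathcal P_j(B)\subseteq\mathcal P_j(C)$.

Since this holds for all $j$, a point where $j$ is the unique best response under $C$ must lie in $\mathcal P_j(B)$. Such points are dense in $\mathcal P_j(C)$. Thus $B$ and $C$ have the same regions.

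Mix an optimal strategy for $B$ with weight $\epsilon/2$ on a point where its response has positive margin. The mixture has the same unique response under every such limit $C$. By compactness and upper semicontinuity of the optimal value, it is $\epsilon$-optimal for all of $K_g$ when $g$ is large.

Now let $(A,B)$ be regular. Then $(A,C)$ has the same $x^*,j^*,I,J$. Compare best responses at $x^*+v$ for small $v$.

* If $G_Bv$ is a negative multiple of $e_j$, the best responses are $J\setminus\{j\}$. So the map of $C$ is a positive diagonal matrix times $G_B$.
* If $G_Bv$ is a positive multiple of $\mathbf 1$, the best responses are $J\setminus\{j^*\}$. So the diagonal entries are equal.

Hence $(A,C)$ is regular, and $G_C=G_B$ when $k\ge2$. Apply Claim 3 at $C$. Along the convergent subsequence, $C_g$ is eventually regular with the same $I,J,j^*$, and $x^*(C_g)\to x^*$ and $G_{C_g}\to G_B$. Its best responses to strategies tending to $x^*$ eventually lie in $J$. Compactness makes these conclusions uniform over $K_g$. □

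This completes the proof of Theorem 2. □

**Corollary 2.1.** *For almost every fixed game with two follower actions and $\Delta^B\ge\Delta$, an expected $(1+o(1))\log(1/\epsilon)$ queries suffice as $\epsilon\to0$, whatever the value of $m$.*

*Proof.* Here $k\le2$, and $p_2=1$. □

So for almost every such game, the $m-1$ binary searches of [MPG] can asymptotically be replaced by the cost of one.

### 3.2 The harder setting: the worst game for a given precision

Now the game may depend on $\epsilon$. We help the learner by giving her *anchors* $x^1,\dots,x^n$, where $j$ has margin at least $\Delta$ at $x^j$.

Two usual routes to a lower bound are then closed. No region can be hidden. Counting outputs is also too weak: for $n=3$ and $L$-bit payoffs, some optimal commitment uses at most three actions and is described by $O(L+\log m)$ bits.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $m,n\ge3$ and let $L\ge C\log(mn)$ be an integer. There is a family of games with payoffs in $2^{-L}\mathbb Z\cap[0,1]$, a common matrix $A$, and common anchors of margin at least $2^{-16}n^{-3}$. Any learner that finds a $2^{-L}$-optimal strategy with probability at least $2/3$ on every member makes at least $c\,mnL$ expected queries on some member.*

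The idea is that the leader's value depends on a small difference between two large unknown vectors, which she can only compare with thresholds.

*Proof.* Put $d=m-2$, $R=2^{\lfloor L/6\rfloor}$, $N=R^4$ and $M=R^2$. Call an integer pair $(u,s)$ with $u\in[N]^d$

* *inner* if $\|s\|_\infty\le M$;
* *outer* if $M<\|s\|_\infty\le(1+2/d)M$.

A *probe* chooses $\alpha\in\{-1,0,1\}$, $z\in\mathbb R^d$ and $\sigma\in\mathbb R$, and returns the sign of $(u+\alpha s)\cdot z-\sigma$. Lemma 1 below shows that distinguishing inner from outer pairs takes $\Omega(dL)$ probes. We embed $\lfloor n/3\rfloor$ such problems in one game.

**The games.** Let $q$ be the power of two with $4n\le q<8n$. Put $\kappa=1/(8q^2)$ and $\delta=R^{-5}$. For large $C$, we have $R\ge16q^2$ and Lemma 1 applies.

Write a strategy as $x=(t,h,z_1,\dots,z_d)$. For $g=1,\dots,\lceil n/3\rceil$, group $g$ has a position $t_g=g/q\le1/4$, an inner or outer pair $(u_g,s_g)$, and three actions $(g,0),(g,+),(g,-)$. The follower's payoff is $(1+f)/2$, where
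$$f_{g,0}=t^2-(t-t_g)^2,\qquad f_{g,\pm}=f_{g,0}+\kappa\beta_{g,\pm},$$
$$\beta_{g,\pm}=h-\tfrac14\pm(t-t_g)+\delta(\pm u_g-s_g)\cdot z .$$
The leader gets $0$ from $(g,\pm)$. From $(g,0)$ she gets
$$\tfrac12+\tfrac12\Big(h-\tfrac14-\delta M\sum_iz_i\Big).$$

If $3\nmid n$, fix the last group's pair and delete its action $(g,0)$, and one more action if needed. There remain $G=\lfloor n/3\rfloor$ full groups.

All payoffs are affine in $x$, so they come from matrices. The entries lie in $[0,1]$ and are multiples of $\kappa\delta/2$, hence of $2^{-L}$. The last term of $\beta_{g,\pm}$ is at most $2/R$ in absolute value, and $|\beta_{g,\pm}|\le2$.

Let $t_{g^*}$ be a position nearest to $t$. If $|g-g^*|\ge2$, then $f_{g,0}\le f_{g^*,0}-16\kappa$. So only the groups $g^*-1,g^*,g^*+1$ can contain a best response. We say that $x$ *touches* these groups. Similarly, if $|t-t_g|\le1/(8q)$, then every action outside group $g$ has $f\le f_{g,0}-4\kappa$.

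For the anchor of $(g,0)$ take $(t,h)=(t_g,0)$. For $(g,\pm)$ take $(t,h)=(t_g\pm\frac1{8q},\frac12)$. Put the remaining mass on $z_1$. The margins are at least $\kappa/(16q)\ge2^{-16}n^{-3}$.

**The value.** If $(g,0)$ is a best response, then $\beta_{g,+}+\beta_{g,-}\le0$, that is, $h-\frac14\le\delta s_g\cdot z$. So if $s_{g,i}\le M$ for all full groups $g$ and all $i$, then $U\le1/2$ everywhere.

Suppose instead that $s_{g,i}\ge M+1$ in a full group. Take
$$z_i=\frac{3/4-t_g}{1-\delta u_{g,i}+\delta s_{g,i}}\ge\frac13,\qquad t=t_g-\delta u_{g,i}z_i,\qquad h=\tfrac14+\delta s_{g,i}z_i,$$
with all other coordinates zero. This is a strategy with $|t-t_g|\le1/(8q)$ and $\beta_{g,\pm}=0$. It earns at least $1/2+\delta/6>1/2+2^{-L}$. So every $2^{-L}$-optimal strategy earns more than $1/2$.

**The reduction.** Let the learner make at most $T$ expected queries on every member. Run her five times on the game, and five times on the game with $s_g$ negated in every full group. Evaluate each output with one more query. *Accept* if all ten outputs earn at most $1/2$.

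If all full groups are inner, this test always accepts. If one is outer, it accepts with probability at most $3^{-5}$.

Draw the full groups independently and uniformly from the inner pairs. Some full group $g$ is touched by at most $30(T+1)/G$ queries in expectation. Treat its pair as the unknown input, and sample the other pairs ourselves.

A query that does not touch $g$ needs no probe. A query that touches $g$ needs three. Two compare $f_{g,+}$ and $f_{g,-}$ with the known best value of the remaining actions, and the third compares $f_{g,+}$ with $f_{g,-}$.

Let $T_0=\lfloor(d\log R)/8\rfloor$, and reject if more than $T_0$ probes would be needed. Suppose $90(T+1)/G\le T_0/4$. By Markov's inequality, we accept a uniform inner pair with probability at least $3/4$. We accept a uniform outer pair with probability at most $1/243$. This contradicts Lemma 1. Hence $T>GT_0/360-1=\Omega(mnL)$.

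**Lemma 1.** *Let $R\ge(2d)^{C_0}$ for a large absolute constant $C_0$. If a randomized test with at most $T_0$ probes accepts a uniform inner pair with probability at least $3/4$, then it accepts a uniform outer pair with probability at least $1/140$.*

*Proof.* By averaging, it suffices to show that every deterministic test satisfies
$$\Pr_{\rm outer}[\text{accept}]\ge\tfrac1{70}\Big(\Pr_{\rm inner}[\text{accept}]-\tfrac14\Big).\tag{4}$$

The real pairs that reach one leaf of the test form a *cell*. This is a set
$$P=\{(u,s):u+\alpha s\in K_\alpha\text{ for }\alpha=-1,0,1\},$$
where the $K_\alpha$ are convex and $K_0\subseteq[1,N]^d$. Since $u+\alpha(s+v)=(u+\alpha v)+\alpha s$, cells have an exchange property:
$$(u+v,s),\,(u-v,s)\in P\quad\Longrightarrow\quad(u,s+v)\in P.\tag{5}$$
Thus uncertainty about $u$ forces uncertainty about $s$. To apply this to integer points, we slice along directions of small lattice width, as in [Len83].

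**Step 1: slicing.** Put $W=R^3$. Each cell $P$ carries a subspace $E$, spanned by integer vectors, such that $P$ lies in a translate of $E\times E$. Initially $E=\mathbb R^d$. Discard any cell with no inner pair. Define
$$H=P\cap\{\|s\|_\infty\le M\},\qquad D=\{v:(v,0)\in H-H\},\qquad\Lambda=E\cap\mathbb Z^d .$$
The set $D\subseteq E\cap[-N,N]^d$ is symmetric and convex.

Suppose a nonzero linear function $a$ on $E$ is integer on $\Lambda$ and at most $W$ on $D$. Take an integer point $(u_0,s_0)\in P$, and split $P$ according to the integer values of $a(u-u_0)$ and $a(s-s_0)$. The parts are cells, since the new conditions can be written as conditions on $u$ and on $u+s$. They carry the subspace $\ker a$, and they partition the integer points of $P$. For fixed $s$, the inner pairs of $P$ fall into at most $W+1$ parts.

Repeat until no such $a$ exists. In a final cell, $D$ spans $E$. Otherwise Minkowski's theorem, applied to $\{a:|a|\le W\text{ on }D\}$, would give another $a$. By John's theorem there is a centered ellipsoid with $\mathcal E\subseteq\overline D\subseteq\sqrt d\,\mathcal E$.

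In rank $r$, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $r/2$ [Ban93]. We apply this in the norm of $\mathcal E$, where every nonzero dual vector has length at least $W/\sqrt d$. It shows that $\Lambda$ has a fundamental domain inside $(d^2/W)D$.

Let $E'$ be the span of the semi-axes of $\mathcal E$ that are longer than $W$. Call the cell *thick* if $\dim E'\ge d/2$, and *thin* otherwise.

**Step 2: few inner pairs lie in thin cells.** Fix an integer $s$ with $\|s\|_\infty\le M$. At most $3^{T_0}(2W)^j$ final cells with $\operatorname{codim}E=j$ contain an inner pair with this $s$.

For such a cell, $D$ lies in a rectangular box with $\dim E'$ sides of length $2\sqrt dN$, with $j$ sides of length $0$, and with the remaining sides of length $2\sqrt dW$. Enlarging every side by $\sqrt d$ covers the unit cubes around its integer points. So a thin cell contains at most $(3\sqrt d)^d(NW)^{d/2}W^{-j}$ inner pairs with this $s$.

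Summing over $j$, the fraction of $u\in[N]^d$ in thin cells is at most
$$2\cdot3^{T_0}(6\sqrt d)^dR^{-d/2}\le2\big(6\sqrt d\,R^{-3/10}\big)^d\le\tfrac14 .$$

**Step 3: thick cells contain many outer pairs.** Let $o$ be the centroid of $H$. By (F1) and then (5), $P$ contains both
$$o+\tfrac1{4d}D\times\{0\}\qquad\text{and}\qquad o+\{0\}\times\tfrac1{4d}D.\tag{6}$$
By convexity it contains $o+\frac1{8d}(D\times D)$.

Put $\tau=M/d$ and $\gamma=1/(600d)$. For $i=1,2$ let $X_i=P\cap\{\|s\|_\infty\le M+i\tau\}$. The symmetric set $\Phi=(d^2/W)(D\times D)$ contains a fundamental domain of $\Lambda\times\Lambda$. For large $C_0$ we have $600d^3/W\le1/(8d)$ and $600d^3N/W\le\tau$. Hence $o+\Phi/\gamma\subseteq X_1$, and so
$$X_i+\Phi\subseteq o+(1+\gamma)(X_i-o),\qquad o+(1-\gamma)(X_i-o)+\Phi\subseteq X_i .$$
Normalize volume on the translate of $E\times E$ so that a fundamental domain has volume one, and let $\#$ count integer points. The two inclusions give
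$$(1-\gamma)^{2d}\operatorname{vol}X_i\le\#X_i\le(1+\gamma)^{2d}\operatorname{vol}X_i.\tag{7}$$

Let $Z=E'\cap[-\tau,\tau]^d$ and $X'=o+(1-\gamma)(X_1-o)$. The set $Z/\gamma$ has Euclidean radius at most $600\sqrt d\,M\le W/(4d)$, so it lies in $D/(4d)$. By (6) and convexity, $X'+(\{0\}\times Z)\subseteq X_2$.

Each section $S$ of $X'$ parallel to $\{0\}\times E'$ has $\ell_\infty$-diameter at most $4M=4d\tau$. So $Z$ contains a translate of $S/(4d)$, and $S+Z$ contains a translate of $(1+\frac1{4d})S$. Integrating over the sections,
$$\operatorname{vol}X_2\ge\big(1+\tfrac1{4d}\big)^{d/2}\operatorname{vol}X'\ge\sqrt{5/4}\,(1-\gamma)^{2d}\operatorname{vol}X_1 .$$
With (7), this gives $\#X_2\ge\sqrt{5/4}\,(1-\gamma)^{6d}\,\#X_1\ge1.1\,\#H$.

So a thick cell has at least one tenth as many outer pairs as inner pairs. In total, there are at most $(1+2/d)^d-1<7$ times as many outer pairs as inner pairs. Summing over the thick cells of the accepting leaves and using Step 2 gives (4). □

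This completes the proof of Theorem 3. □

The order $mnL$ is tight for finding a $2^{-L}$-optimal strategy from anchors. The proof combines two known ideas: cutting planes in the space of matrices, as in [BCZ15], and mixing with an inducing strategy, as in [MPG, GHWX23].

**Theorem 4.** *Given anchors of margin $\Delta$ and $0<\epsilon<1$, a deterministic learner finds an $\epsilon$-optimal strategy with $O\big(mn\log\frac{mn}{\epsilon\Delta}\big)$ queries.*

*Proof.* Put $r=mn$, $w=\epsilon\Delta^2/28$ and $\eta=w/(5(r+1)^2)$. Start with the convex set $K$ of matrices in $[-1,2]^{m\times n}$ under which all anchors have margin at least $\Delta/2$. Let $\hat C$ denote the current centroid of $K$.

Suppose two actions $i,j$ are both best responses to some $x$ under $\hat C$, while $|xC(e_i-e_j)|>w$ for some $C\in K$. Query $x$, and let $j'$ be the answer. One of the two functions $C\mapsto xC(e_{j'}-e_i)$ and $C\mapsto xC(e_{j'}-e_j)$ has a range longer than $w/2$ on $K$. Call it $\phi$. We have $\phi(\hat C)\le0\le\phi(B)$. Replace $K$ by $K\cap\{\phi\ge-2\eta\}$.

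To bound the volume removed, contract $K\cap\{\phi\le\phi(\hat C)\}$ by the factor $r/(r+1)$ towards a minimizer of $\phi$. By (F1), the image satisfies $\phi\le-w/(2(r+1)^2)<-2\eta$, so it is removed. By (F3), it has at least a fraction $e^{-2}$ of the volume. The cube $B+[-\eta,\eta]^r$ is never cut. So after $O(r\log(1/\eta))$ queries no such $x,i,j$ remain.

Now put $\lambda=2w/\Delta$ and take $x\in\mathcal P_j(B)$. On the segment from $x^j$ to $(1-\lambda)x+\lambda x^j$, the margin of $j$ under $B$ exceeds $w$. So under $\hat C$, action $j$ never ties for best on this segment. It is best at $x^j$, and therefore
$$(1-\lambda)\mathcal P_j(B)+\lambda x^j\subseteq\mathcal P_j(\hat C).\tag{8}$$
In particular, an optimal pair $(\hat x,j)$ of $(A,\hat C)$ has value at least $\max U-\lambda$.

Output $x'=(1-\lambda')\hat x+\lambda'x^j$ with $\lambda'=13\lambda/\Delta$. Suppose $x'\in\mathcal P_i(B)$ for some $i\ne j$. At $(1-\lambda)x'+\lambda x^i$, action $j$ beats $i$ under $\hat C$ by at least $\lambda'\Delta/4-3\lambda>0$. This contradicts (8). So $x'$ induces $j$, and its loss is at most $\lambda+\lambda'\le\epsilon$. □

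The margin in Theorem 3 is constant for each fixed $n$, but it decays as $n$ grows. Does the bound $\Omega(mnL)$ still hold when the margin is an absolute constant?
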